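\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\uh}{\hat{u}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\amin}{\mathop{\mathrm{arg\,min}}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Finite-sample control of false discoveries\\ for square root regularization}
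\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression estimators that minimize the Euclidean length of the residuals plus a norm. We prove that, in the Karush-Kuhn-Tucker conditions of such an estimator, the irrelevant variables jointly behave no worse than independent noise. Suppose the irrelevant columns of the design are independent of one another and of the remaining data. Convert their correlations with the fitted residuals into $p$-values, as though no fitting had taken place. These $p$-values can be coupled to lie above independent uniform random variables. This holds for all $n$ and $p$, every sign-invariant norm, every convex loss and every law of the irrelevant columns. The response and the relevant columns are arbitrary. The proof combines duality with the polynomial method.

As a consequence the square root SLOPE, with explicit weights close to those of Benjamini and Hochberg, controls the false discovery proportion and the false discovery rate in finite samples. No linear model is assumed, and there is no condition on sparsity, signal strength or noise. A randomization extends this to all Gaussian designs with known covariance. For the unmodified Benjamini-Hochberg weights at level $q$, the worst-case false discovery rate is $(1+o(1))\,q\log(1/q)$ as $q\to0$, and the excess over $q$ disappears when the number of discoveries is large. For weakly decomposable norms we obtain an oracle bound on the support, which the square root LASSO attains exactly.
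\end{abstract}

\smallskip
\noindent\textit{Square Root SLOPE, False Discovery Rate, Karush-Kuhn-Tucker, Stochastic Domination, Weak Decomposability, Polynomial Method.}

\section{Introduction and Model}

A sparse regression estimator produces a prediction and a list of variables. The prediction is well understood through oracle inequalities. Much less is known about how many variables appear on the list by accident. The usual setting is the linear model
\begin{equation}\label{lm}
Y=X\beta^0+\epsilon ,
\end{equation}
with a response $Y\in\R^n$ and a design $X$ with columns $X_1,\dots,X_p$. We write $S_0$ for the set of relevant variables and $T=S_0^c$ for the set of \emph{null} variables. In \eqref{lm} one has $S_0=\supp(\beta^0)$, but our main results do not assume \eqref{lm}.

The square root LASSO of Belloni, Chernozhukov and Wang \cite{BCW}, also studied as the scaled LASSO \cite{SZ}, can be tuned without knowing the noise level. Stucky and van de Geer \cite{SvdG} extended it to an arbitrary norm $\Omega$,
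\begin{equation}\label{sr}
\bh\in\amin_{\beta\in\R^p}\big\{\|Y-X\beta\|_2+\Omega(\beta)\big\},
\end{equation}
and proved sharp oracle inequalities when $\Omega$ is weakly decomposable. (We absorb their factor $\sqrt n\lambda$ into $\Omega$.) They also introduced the square root SLOPE, for which $\Omega$ is the sorted $\ell_1$-norm
$$J_\lambda(\beta)=\sum_{r=1}^p\lambda_r|\beta|_{(r)},\qquad \lambda_1\ge\dots\ge\lambda_p>0,\qquad |\beta|_{(1)}\ge\dots\ge|\beta|_{(p)} .$$
Derumigny \cite{Der} showed that this estimator attains the minimax rates.

The sorted $\ell_1$-norm was designed to control false discoveries. Bogdan et al.\ \cite{Bog} proved that SLOPE with the weights of Benjamini and Hochberg \cite{BH},
\begin{equation}\label{bhw}
\lambda_r^{BH}=\Phi^{-1}\Big(1-\frac{qr}{2p}\Big),
\end{equation}
has false discovery rate at most $q$ if the design is orthogonal and the noise is Gaussian with known variance. For random designs they proposed a heuristic correction of the weights. The theorems we know for such designs are asymptotic and rely on a regression model. Su and Cand\`es \cite{SC} bound the number of false discoveries for i.i.d.\ Gaussian designs when $|S_0|\log p=o(n)$. Kos and Bogdan \cite{KB} prove that the false discovery rate tends to zero if $|S_0|^2\log p=o(n)$, the signals are strong and the weights are inflated by a constant factor. They leave open weak signals, weights without this inflation, and non-Gaussian designs. Bu et al.\ \cite{BKRS} treat Gaussian designs with $p$ proportional to $n$, and Hejn\'y, Wallin and Bogdan \cite{HWB} treat fixed $p$. For the LASSO, Breheny \cite{Bre} approximates the expected number of selected variables among those that are independent of the rest of the data.

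Finite-sample guarantees are available from procedures built on top of an estimator, such as knockoffs and conditional randomization tests \cite{CFJL,LKJR}. They do not describe the support of the estimator itself, and the $p$-values of randomization tests are in general only valid one at a time.

In this paper we bound the joint behaviour of all null variables in a single fit. Suppose for illustration that the null columns are independent $\N(0,I_n)$ vectors, independent of $Y$ and of the other columns. Theorem \ref{main} then gives independent standard Gaussian variables $g_j$ such that, whenever the residual is not zero,
\begin{equation}\label{teaser}
\frac{|X_j^\top(Y-X\bh)|}{\|Y-X\bh\|_2}\le|g_j|\qquad\text{for all }j\in T\text{ simultaneously}.
\end{equation}
The residual depends on all null columns, and the norm may couple them to one another and to the relevant variables. Nevertheless \eqref{teaser} has no remainder term. The theorem has the same form for any law of the null columns and any convex loss. The square root loss makes the bound pivotal, so that an error level can be fixed in advance through the weights. This yields finite-sample control of false discoveries for the square root SLOPE (Theorem \ref{slope}).

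We use the notation
\begin{align*}
&\hat S=\supp(\bh),\quad R=|\hat S|,\quad V=|\hat S\cap T|,\quad p_0=|T|,\\
&\FDP=V/\max(R,1),\quad \FDR=\E[\FDP],\quad \Omega^*(z)=\max_{\Omega(\beta)\le1}z^\top\beta .
\end{align*}
We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$. If the minimizer is not unique, $\bh$ is any measurable choice.

Section 2 derives a monotonicity property from the Karush-Kuhn-Tucker conditions. Section 3 contains the main theorem and Section 4 applies it to particular norms. Section 5 shows that in our generality the weights \eqref{bhw} have to be modified.

\section{Karush-Kuhn-Tucker Conditions}

This section is deterministic. Let $L:\R^n\to\R$ be convex and bounded from below, and let
\begin{equation}\label{gen}
\bh\in\amin_{\beta\in\R^p}\big\{L(X\beta)+\Omega(\beta)\big\}.
\end{equation}
A minimizer exists because the objective is continuous and coercive. The estimator \eqref{sr} is the case $L(\eta)=\|Y-\eta\|_2$. Recall that $z\in\partial\Omega(\beta)$ if and only if $\Omega^*(z)\le1$ and $z^\top\beta=\Omega(\beta)$. Define
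$$D(u)=\inf_{\eta\in\R^n}\{L(\eta)+u^\top\eta\},\qquad \K(X)=\{u\in\R^n:\Omega^*(X^\top u)\le1\}.$$
The following form of Fenchel duality is standard.

\begin{lemma}\label{dual}
The minimum in \eqref{gen} equals $\max_{u\in\K(X)}D(u)$. The maximizers form a non-empty closed convex set. Every minimizer $\bh$ and every maximizer $u$ satisfy
\begin{equation}\label{kkt}
-u\in\partial L(X\bh),\qquad X^\top u\in\partial\Omega(\bh).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\K(X)$ we have
$$D(u)\le L(X\bh)+u^\top X\bh\le L(X\bh)+\Omega(\bh).$$
Both inequalities are equalities exactly when \eqref{kkt} holds. Since zero is a subgradient of the objective at $\bh$, some $u$ satisfies \eqref{kkt}. Finally $D$ is concave and upper semicontinuous, and $\K(X)$ is closed and convex.
\end{proof}

Let $\uh=\uh(X)$ be the maximizer of smallest Euclidean norm. We call
$$Z_j=X_j^\top\uh$$
the \emph{score} of variable $j$. If $L$ is $1$-Lipschitz then $\|\uh\|_2\le1$. This covers the square root loss, for which $D(u)=Y^\top u$ on the unit ball and $D=-\infty$ outside. For this loss $\uh$ is the normalized residual whenever the residual is not zero.

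The design enters the dual problem only through the constraint, and smaller scores make the constraint easier to satisfy. To make use of this, define
$$\kappa(X)=\big(-D(\uh(X)),\ \|\uh(X)\|_2\big),$$
and compare such pairs lexicographically. We call $\Omega$ \emph{sign-invariant} if $\Omega(\beta)$ depends only on $|\beta_1|,\dots,|\beta_p|$.

\begin{lemma}\label{replace}
Let $\Omega$ be sign-invariant and keep $L$ fixed. Suppose two designs $X$ and $X'$ satisfy
$$|X_j'^{\top}\uh(X)|\le|X_j^\top\uh(X)|\qquad\text{for all }j .$$
Then either $\kappa(X')<\kappa(X)$ or $\uh(X')=\uh(X)$.
\end{lemma}

\begin{proof}
Put $u=\uh(X)$. The vector $X'^\top u$ is a convex combination of sign changes of $X^\top u$, and $\Omega^*$ is sign-invariant. Hence $u\in\K(X')$ and $D(\uh(X'))\ge D(u)$. If equality holds, then $u$ is a maximizer for $X'$, so $\|\uh(X')\|_2\le\|u\|_2$. If equality holds here too, then $\uh(X')=u$, because a closed convex set has only one point of smallest norm.
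\end{proof}

\section{Stochastic Domination for the square root regularization estimators}

From now on the data are random. We make two assumptions.

\medskip
\noindent\textbf{Assumption I (null variables):}\\
There is a $\sigma$-field $\F$ such that the loss $L$ and the columns $X_j$, $j\in S_0$, are $\F$-measurable, and the columns $X_j$, $j\in T$, are conditionally independent given $\F$. We write $\mu_j$ for the conditional law of $X_j$.

The basic case is $\F=\sigma(Y,X_{S_0})$, with null columns that are independent of one another and of $\F$. The dependence of $Y$ on $X_{S_0}$ is unrestricted, and so is the dependence among the relevant columns. If $\mu_j=\N(0,I_n)$ for all $j\in T$ we speak of \emph{standard Gaussian nulls}.

\medskip
\noindent\textbf{Assumption II (sign invariance):}\\
The norm $\Omega$ is non-random and sign-invariant.

Every example in \cite{SvdG} has this property.

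\begin{definition}
The plug-in $p$-value of a variable $j\in T$ is
$$P_j=\mu_j\big\{x\in\R^n:\ |x^\top\uh|\ge|Z_j|\big\}.$$
A tail bound is a non-random, non-increasing function $\psi:[0,\infty)\to[0,1]$ such that almost surely $\mu_j\{x:|x^\top u|\ge c\}\le\psi(c)$ for all $j\in T$, $c\ge0$ and $\|u\|_2\le1$.
\end{definition}

Thus $P_j$ is the $p$-value one would report if $\uh$ had been chosen before seeing the null columns. For standard Gaussian nulls we can take $\psi=2\bar\Phi$. For columns with independent centred entries in $[-1,1]$, Hoeffding's inequality gives $\psi(c)=\min(1,2e^{-c^2/2})$.

The main theorem rests on the following combinatorial lemma. The use of a triangular system of linear relations in its proof comes from the theory of weak saturation and bootstrap percolation, see Alon \cite{Alon} and Balogh et al.\ \cite{BBMR}.

\begin{lemma}\label{grid}
Let $Q=\{0,\dots,m-1\}^k$ carry a total order $\prec$. Suppose each $x\in Q$ is the $\prec$-largest element of a product set $B(x)=B_1(x)\times\dots\times B_k(x)\subseteq Q$. Then there is a bijection $a:Q\to Q$ with
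$$a_j(x)\ge|B_j(x)|-1\qquad\text{for all }x\in Q\text{ and }j=1,\dots,k .$$
\end{lemma}

\begin{proof}
Define two real matrices with rows and columns indexed by $Q$:
$$C_{x,y}=1\{y\in B(x)\}\prod_{j=1}^k\ \prod_{t\in B_j(x)\setminus\{y_j\}}\frac1{y_j-t},\qquad M_{y,a}=\prod_{j=1}^k y_j^{a_j},$$
with $0^0=1$. The matrix $C$ is triangular with respect to $\prec$ and has a non-zero diagonal. The matrix $M$ is a Kronecker power of a Vandermonde matrix with distinct nodes. Hence $CM$ is invertible. Its entries factorize as
$$(CM)_{x,a}=\prod_{j=1}^k\ \sum_{s\in B_j(x)}\frac{s^{a_j}}{\prod_{t\in B_j(x)\setminus\{s\}}(s-t)} .$$
The $j$th factor is the coefficient of $z^{|B_j(x)|-1}$ in the Lagrange polynomial that interpolates $z^{a_j}$ on $B_j(x)$. If $a_j<|B_j(x)|-1$, this polynomial is $z^{a_j}$ itself and the factor is zero.

Since $\det(CM)\ne0$, some term in the expansion of the determinant is non-zero. So there is a bijection $a$ with $(CM)_{x,a(x)}\neq0$ for all $x$, and it has the required property.
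\end{proof}

\begin{theorem}\label{main}
Let Assumptions I and II hold for the estimator \eqref{gen}. Then on an extension of the probability space there are independent uniform variables $U_j$ on $[0,1]$ such that almost surely
\begin{equation}\label{dom}
U_j\le P_j\qquad\text{for all }j\in T .
\end{equation}
In particular, let $L$ be $1$-Lipschitz, as for the square root estimator \eqref{sr}. Then for every tail bound $\psi$
\begin{equation}\label{dompsi}
U_j\le\psi(|Z_j|)\qquad\text{for all }j\in T,
\end{equation}
and for standard Gaussian nulls there are independent $\N(0,1)$ variables $g_j$ with
\begin{equation}\label{domg}
|Z_j|\le|g_j|\qquad\text{for all }j\in T .
\end{equation}
\end{theorem}

\begin{proof}
\underline{Step 1: a grid of designs.} Fix an integer $m\ge2$. Given $\F$, draw independent vectors $X_{j,i}\sim\mu_j$ for $j\in T$ and $i=0,\dots,m-1$. For $x\in Q=\{0,\dots,m-1\}^T$ let $X(x)$ be the design with the original columns on $S_0$ and with columns $X_{j,x_j}$ on $T$. Write $\uh_x=\uh(X(x))$ and
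$$B_j(x)=\{x_j\}\cup\big\{i:\ |X_{j,i}^\top\uh_x|<|X_{j,x_j}^\top\uh_x|\big\},\qquad r_j(x)=|B_j(x)|-1 .$$

\underline{Step 2: the order.} Order $Q$ lexicographically by
$$\Big(\kappa(X(x)),\ \sum_{j\in T}|X_{j,x_j}^\top\uh_x|\Big),$$
breaking ties in any way. Let $y\in B(x)$ with $y\ne x$. Lemma \ref{replace} applies to $X(x)$ and $X(y)$. If $\kappa(X(y))<\kappa(X(x))$, then $y\prec x$. Otherwise $\uh_y=\uh_x$. Then the two values of $\kappa$ agree, and the sum is strictly smaller at $y$, because $y_j\ne x_j$ for some $j$. So again $y\prec x$.

Lemma \ref{grid} now gives a bijection $a$ of $Q$ with $a_j(x)\ge r_j(x)$ for all $x$ and $j$. To make it measurable, take the first such bijection in a fixed list of all bijections.

\underline{Step 3: a random grid point.} Let $I$ be uniform on $Q$ and independent of everything above. Given $\F$, the design $X(I)$ has the same law as $X$. Its vector $P^{(m)}$ of plug-in $p$-values therefore has the law of $P=(P_j)_{j\in T}$. Because $a$ is a bijection and is independent of $I$, the vector $U^{(m)}$ with entries $1-a_j(I)/m$ is uniform on $\{1/m,2/m,\dots,1\}^T$. Moreover
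$$U_j^{(m)}\le1-r_j(I)/m .$$
Given $\F$, $I$ and $X(I)$, the unused vectors $X_{j,i}$, $i\ne I_j$, are still independent with law $\mu_j$. So $r_j(I)$ is conditionally binomial with parameters $m-1$ and $1-P_j^{(m)}$. It follows that
\begin{equation}\label{gap}
\E\big(U_j^{(m)}-P_j^{(m)}\big)_+\le\frac1m+\frac1{2\sqrt m}.
\end{equation}

\underline{Step 4: the limit.} The laws of $(P^{(m)},U^{(m)})$ live on a compact set, so they have a weak limit point as $m\to\infty$. Its first marginal is the law of $P$ and its second marginal is uniform on $[0,1]^T$. By \eqref{gap} it gives full mass to the pairs whose second component is coordinatewise at most the first. Draw $U$ from the conditional law of the second component given that the first equals $P$. This proves \eqref{dom}.

If $L$ is $1$-Lipschitz, then $\|\uh\|_2\le1$ and hence $P_j\le\psi(|Z_j|)$. This gives \eqref{dompsi}. For \eqref{domg} take $\psi=2\bar\Phi$ and $g_j=\pm\Phi^{-1}(1-U_j/2)$ with independent random signs.
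\end{proof}

Our first consequence concerns the norms studied in \cite{vdG,SvdG}.

\begin{definition}[Weak decomposability \cite{vdG}]
A set $S$ is allowed for $\Omega$ if there is a norm $\Omega^{S^c}$ on $\R^{S^c}$ with $\Omega(\beta)\ge\Omega(\beta_S)+\Omega^{S^c}(\beta_{S^c})$ for all $\beta$. Here $\beta_S$ is $\beta$ with the entries outside $S$ set to zero.
\end{definition}

Under Assumption II we may and do take $\Omega^{S^c}$ sign-invariant, by passing to its maximum over all sign changes. Its dual norm is $\Omega^{S^c*}$.

\begin{corollary}[Oracle bound for the support]\label{support}
Consider \eqref{sr} under Assumptions I and II with standard Gaussian nulls, and let $g$ be as in \eqref{domg}. Almost surely,
$$\hat S\subseteq S\quad\text{for every allowed set }S\supseteq S_0\text{ with }\Omega^{S^c*}(g_{S^c})<1 .$$
\end{corollary}

\begin{proof}
By \eqref{kkt} we have $Z^\top\bh=\Omega(\bh)$ and $Z^\top\bh_S\le\Omega(\bh_S)$. With \eqref{domg} this gives
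$$\Omega^{S^c}(\bh_{S^c})\le\Omega(\bh)-\Omega(\bh_S)\le Z_{S^c}^\top\bh_{S^c}\le\Omega^{S^c*}(g_{S^c})\,\Omega^{S^c}(\bh_{S^c}).$$
Hence $\bh_{S^c}=0$.
\end{proof}

The same $g$ works for all $S$, so $S$ may be chosen as a function of $g$. The support is thus contained in a random set whose law depends only on $\Omega$ and $S_0$. There is no compatibility condition, and the estimator is allowed to interpolate the data.

The second consequence is a bound that can be computed from the data. With the variables of Theorem \ref{main}, put
$$N(t)=|\{j\in T:\ U_j\le t\}| .$$

\begin{definition}
A sequence $0<c_1\le\dots\le c_p<p$ is an $\alpha$-envelope if, with probability at least $1-\alpha$, the $v$th smallest of $p$ independent uniform variables exceeds $c_v/p$ for all $v$.
\end{definition}

Since $p_0\le p$, an $\alpha$-envelope satisfies
\begin{equation}\label{env}
\Prob\big(N(c_v/p)<v\ \text{ for all }v\big)\ge1-\alpha .
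\end{equation}
Simes' inequality \cite{Simes} states that $c_v=\alpha v$ is an $\alpha$-envelope. The next lemma gives one with $c_v/v\to1$.

\begin{lemma}\label{chern}
Let $0<\alpha\le1/2$, $h(y)=y-1-\log y$ and $\ell_v=v^{-1}\log(v(v+1)/\alpha)$. Let $c_v\in(0,v)$ solve $h(c_v/v)=\ell_v$. Then $(c_v)$ is an $\alpha$-envelope, and
$$\frac{c_v}{v}\ge\max\Big\{\frac{\alpha}{2e},\ 1-\sqrt{2\ell_v}\Big\}.$$
\end{lemma}

\begin{proof}
The inequality $\ell_{v+1}\le\ell_v$ is equivalent to $(1+2/v)^v\le v(v+1)/\alpha$. It holds for $v=1$ because $3\le4$, and for $v\ge2$ because $e^2\le12$. Since $h$ decreases on $(0,1)$, the ratio $c_v/v$ is non-decreasing. By the Chernoff bound, a binomial variable with mean $c_v$ is at least $v$ with probability at most
$$e^{-vh(c_v/v)}=\frac{\alpha}{v(v+1)},$$
and these numbers sum to at most $\alpha$. The lower bounds follow from $c_1e^{1-c_1}=\alpha/2$ and from $h(y)\ge(1-y)^2/2$ on $(0,1)$.
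\end{proof}

\begin{corollary}\label{posthoc}
Let Assumptions I and II hold for \eqref{gen}, let $(c_v)$ be an $\alpha$-envelope, and define $P_j$ for $j\in S_0$ in any way. With probability at least $1-\alpha$, all sets $A\subseteq\{1,\dots,p\}$, including $A=\hat S$, satisfy
$$|A\cap T|\le\min_{1\le v\le p}\Big\{v-1+|\{j\in A:P_j>c_v/p\}|\Big\}.$$
\end{corollary}

\begin{proof}
On the event in \eqref{env}, fewer than $v$ null variables have $P_j\le c_v/p$, by \eqref{dom}.
\end{proof}

Bounds of this form are known for independent $p$-values \cite{GW,BNR}. Theorem \ref{main} makes them available for the scores of one regression fit.

\medskip
\noindent\textbf{On the role of the square root:}\\
Corollary \ref{posthoc} also covers least squares, logistic regression and quantile regression. For standard Gaussian nulls and $\uh\neq0$ it uses $P_j=2\bar\Phi(|Z_j|/\|\uh\|_2)$. The penalty prescribes how large $|Z_j|$ must be for $j$ to be selected. For least squares $\|\uh\|_2$ is the length of the residual, so the significance level of this threshold is only known after the fit. For the square root loss $\|\uh\|_2\le1$, and the level is fixed beforehand.

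\medskip
\noindent\textbf{On unknown laws of the null columns:}\\
Suppose the null columns are independent of one another and of $(Y,X_{S_0})$, each with i.i.d.\ entries from an unknown law. Add the unordered entries of each column to $\F$. Then $\mu_j$ is the law of a random permutation of $X_j$, and $P_j$ is the permutation $p$-value of $X_j$ against the fixed vector $\uh$. So Corollary \ref{posthoc} is distribution-free and needs no refitting.

\section{Examples}

\subsection*{Square Root LASSO}

For the $\ell_1$-norm the bound of Corollary \ref{support} is attained.

\begin{proposition}\label{lasso}
Consider \eqref{sr} with $\Omega=\lambda\|\cdot\|_1$ under Assumption I with standard Gaussian nulls. Then $\hat S\cap T\subseteq\{j\in T:|g_j|\ge\lambda\}$. Suppose also that for each $j\in T$ the problem without column $j$ almost surely has a solution with non-zero residual. Then the two sets are almost surely equal. In particular the null variables are selected independently, and $V$ is binomial with parameters $p_0$ and $2\bar\Phi(\lambda)$.
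\end{proposition}

\begin{proof}
If $\bh_j\ne0$ then $|Z_j|=\lambda$ by \eqref{kkt}, which gives the inclusion. Under the extra condition, \eqref{kkt} shows that the problem without column $j$ has a unique dual solution $u^{(j)}$. It is a unit vector and is independent of $X_j$. If $\bh_j=0$, both problems have the same value and $\uh$ is feasible for the reduced dual problem. Then $\uh=u^{(j)}$, and so $|X_j^\top u^{(j)}|\le\lambda$. Hence
$$\Prob(\bh_j\ne0)\ge\Prob(|X_j^\top u^{(j)}|>\lambda)=\Prob(|g_j|\ge\lambda),$$
and the inclusion is almost surely an equality.
\end{proof}

The extra condition holds, for example, in model \eqref{lm} with $p\le n$ and independent noise that has a density. For the $\ell_1$-norm each column gives a separate constraint in the dual problem. Counting the active ones among independent random constraints is a theme of scenario optimization \cite{GC}. For the sorted $\ell_1$-norm and the structured norms below, the constraints do not separate.

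\subsection*{Group Square Root LASSO}

Let each $X_j$ be a block of $d_j$ columns, and read $|X_j^\top u|$ as a Euclidean length. Suppose $\Omega$ is invariant under orthogonal transformations within each block. Lemma \ref{replace} holds with these transformations in place of sign changes. The proof of Theorem \ref{main} is then unchanged, and \eqref{dom} only requires independence between the null blocks. For the penalty $\lambda\sum_j\sqrt{d_j}\|\beta_{G_j}\|_2$ of \cite{BLS}, Proposition \ref{lasso} holds with selection probabilities $\Prob(\chi^2_{d_j}\ge\lambda^2d_j)$.

\subsection*{Square Root SLOPE}

We need one property of the sorted $\ell_1$-norm. For differentiable losses it is part of Theorem 3.2 in \cite{KB}.

\begin{lemma}\label{self}
If $\Omega=J_\lambda$, then $|Z_j|\ge\lambda_R$ for every $j\in\hat S$.
\end{lemma}

\begin{proof}
Let $\beta'$ be $\bh$ with its $j$th entry set to zero, so that $\beta'$ has $R-1$ non-zero entries. By the rearrangement inequality, $J_\lambda(\bh)\ge J_\lambda(\beta')+\lambda_R|\bh_j|$. Since $Z\in\partial J_\lambda(\bh)$, we also have $J_\lambda(\beta')\ge J_\lambda(\bh)-Z_j\bh_j$. Add the two inequalities.
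\end{proof}

\begin{theorem}\label{slope}
Consider the square root SLOPE, or more generally \eqref{gen} with $\Omega=J_\lambda$ and a $1$-Lipschitz loss. Let Assumption I hold with $p_0\geq 1$ and tail bound $\psi$, and let $0<q<1$.
\begin{enumerate}
\item[(a)] If $(c_v)$ is an $\alpha$-envelope and $\psi(\lambda_r)\le c_{\lfloor qr\rfloor+1}/p$ for all $r$, then
$$\Prob(\FDP>q)\le\alpha\qquad\text{and}\qquad\FDR\le q+\alpha(1-q).$$
\item[(b)] If $\psi(\lambda_r)\le qr/p$ for all $r$, then with $q_0=qp_0/p$ and for every integer $k\ge1$
$$\FDR\le\min\Big\{q_0\log\frac e{q_0},\ \ q_0+2\sqrt{\frac{q_0}k}+\Prob(0<R<k)\Big\}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{self} and \eqref{dompsi}, on the event $R\ge1$ we have
\begin{equation}\label{VN}
V\le N(\psi(\lambda_R)).
\end{equation}

(a) Suppose $\FDP>q$ and put $v=\lfloor qR\rfloor+1$. Then $v\le V\le N(c_v/p)$. By \eqref{env} this has probability at most $\alpha$. The bound on the $\FDR$ follows from $\FDP\le1$.

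(b) Let $M_r=N(qr/p)/r$, so that $\FDP\le M_R$ when $R\ge1$. Given the values of $N$ on $[t,1]$, the count $N(t')$ for $t'<t$ is binomial with parameters $N(t)$ and $t'/t$. Hence $M_p,M_{p-1},\dots,M_1$ is a non-negative martingale with mean $q_0$. The maximal inequality gives $\Prob(\FDP\ge x)\le\min(1,q_0/x)$. Integrating over $x\in(0,1)$ proves the first bound. For $k\le p$, Doob's inequality gives
$$\E\max_{r\ge k}(M_r-q_0)^2\le4\operatorname{Var}(M_k)\le4q_0/k .$$
Since $\FDP\le q_0+\max_{r\ge k}|M_r-q_0|+1\{0<R<k\}$, the second bound follows. For $k>p$ it is trivial.
\end{proof}

The new step is \eqref{VN}. The passage from there to part (b) follows the analysis of self-consistent procedures with independent null $p$-values by Dwork, Su and Zhang \cite{DSZ} and Su \cite{Su}.

For standard Gaussian nulls, part (b) applies to the weights \eqref{bhw}. They give $\FDR\le q+o(1)$ along any sequence of problems with $R\to\infty$ in probability. Part (a) applies to
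\begin{equation}\label{weights}
\boxed{\lambda_r=\Phi^{-1}\Big(1-\frac{c_{\lfloor qr\rfloor+1}}{2p}\Big)}
\end{equation}
with $c_v$ from Lemma \ref{chern}. These weights depend only on $p$, $q$ and $\alpha$. They differ from \eqref{bhw} through the ratio $c_{\lfloor qr\rfloor+1}/(qr)$, which tends to one as $r\to\infty$. To guarantee $\FDR\le q^*$ for all $n$ and $p$, take $q=(1-\tau)q^*$ and $\alpha=\tau q^*$ with any $\tau\in(0,1/2]$.

The weights \eqref{weights} keep the minimax rate of estimation.

\begin{proposition}\label{rate}
Assume \eqref{lm} with i.i.d.\ $\N(0,1)$ entries in $X$, noise independent of $X$, and $s=|\supp(\beta^0)|\ge1$. There are constants $c,C>0$, depending only on $q$ and $\alpha$, with the following property. If $t>0$ and $s\log(ep/s)+t^2\le cn$, then with probability at least $1-Ce^{-ct^2}$ the square root SLOPE with weights \eqref{weights} satisfies
$$\|\bh-\beta^0\|_2^2\le C\,\frac{\|\epsilon\|_2^2}{n}\cdot\frac{s\log(ep/s)+t^2}{n}.$$
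\end{proposition}

\begin{proof}
Let $\xi\sim\N(0,I_p)$ and let $d(\xi)$ be its distance to $\partial J_\lambda(\beta^0)$. Thrampoulidis, Oymak and Hassibi \cite{TOH} proved the statement, for any norm and with universal constants, with $\E d(\xi)^2$ in place of $s\log(ep/s)$. It remains to bound this expectation.

Fix a signed permutation $z^0$ of $\lambda_1,\dots,\lambda_s$, placed on $S_0$, with $z^{0\top}\beta^0=J_\lambda(\beta^0)$. The subdifferential contains every $z$ with $z_{S_0}=z^0$ and $|z_T|_{(l)}\le\lambda_{s+l}$ for all $l$. By \eqref{env}, with probability at least $1/2$ we have $|\xi_T|_{(l)}\le\lambda_{s+l}$ whenever $q(s+l)<l$. On this event let $z_T$ equal $\xi_T$, except that its $\lfloor qs/(1-q)\rfloor$ largest entries in absolute value are set to zero. This gives
$$d(\xi)\le\Big(\sum_{r\le s}\lambda_r^2\Big)^{1/2}+\Big(\sum_{r\le \min(p,\,s/(1-q))}|\xi|_{(r)}^2\Big)^{1/2}.$$
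Lemma \ref{chern} and $2\bar\Phi(x)\le e^{-x^2/2}$ imply $\lambda_r^2\le2\log(2ep/(\alpha qr))$. So the first sum is at most $Cs\log(ep/s)$, and by the standard bound on Gaussian order statistics so is the expectation of the second. Thus $d(\xi)^2\le C's\log(ep/s)$ with probability at least $1/4$. As $d$ is $1$-Lipschitz, $\operatorname{Var}d(\xi)\le1$, and hence $\E d(\xi)^2\le C''s\log(ep/s)$.
\end{proof}

\subsection*{Square Root SLOPE with Correlated Design}

Theorem \ref{slope} needs no model for $Y$, and this allows us to treat correlated null variables. Let the rows of $X$ be i.i.d.\ $\N(0,\Sigma)$ with $\Sigma$ known and invertible. Let $S_0$ be any set such that $Y$ and $X_T$ are conditionally independent given $X_{S_0}$.

We split off a part of the design that has independent columns. Such splittings are familiar from work on knockoffs \cite{Ber,LF}. Choose a positive diagonal matrix $\Gamma\preceq\Sigma$. For each row $x_i$ of $X$ draw, with fresh randomness,
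$$e_i\sim\N\big(\Gamma\Sigma^{-1}x_i,\ \Gamma-\Gamma\Sigma^{-1}\Gamma\big).$$
Let $E$ have rows $e_i$, and put $W=X-E$ and $\tilde X=E\Gamma^{-1/2}$. For any norm $\Omega_0$ define
\begin{equation}\label{corr}
(\bh,\hat\gamma)\in\amin_{\beta,\gamma\in\R^p}\big\{\|Y-\tilde X\beta-W\gamma\|_2+J_\lambda(\beta)+\Omega_0(\gamma)\big\}.
\end{equation}

\begin{corollary}
Theorem \ref{slope} holds with $\psi=2\bar\Phi$ for the support of $\bh$ in \eqref{corr}. In particular the weights \eqref{weights} give $\Prob(\FDP>q)\le\alpha$.
\end{corollary}

\begin{proof}
The pair $(e_i,x_i)$ is Gaussian with $\operatorname{Cov}(e_i)=\operatorname{Cov}(e_i,x_i)=\Gamma$. So $\tilde X$ has i.i.d.\ $\N(0,1)$ entries and is independent of $W$. Given $X_{S_0}$, the response is independent of $(W,\tilde X)$, and $X_{S_0}$ is a function of $(W,\tilde X_{S_0})$. Therefore $\tilde X_T$ is independent of $\F=\sigma(Y,W,\tilde X_{S_0})$. Finally
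$$L(\eta)=\min_\gamma\{\|Y-\eta-W\gamma\|_2+\Omega_0(\gamma)\}$$
is convex, non-negative, $1$-Lipschitz and $\F$-measurable.
\end{proof}

The price is that only the part $E_j$ of a column counts as evidence for variable $j$. For the covariance $\Sigma_{ij}=0.9^{|i-j|}$ used in the simulations of \cite{SvdG}, one may take $\Gamma=I_p/19$.

\subsection*{Structured Sparsity}

The norms of Micchelli, Morales and Pontil \cite{MMP} are sign-invariant. Take for instance the wedge norm
$$\Omega(\beta)=\frac\lambda2\inf_{a_1\ge\dots\ge a_p>0}\sum_{j=1}^p\Big(\frac{\beta_j^2}{a_j}+a_j\Big).$$
By \cite{vdG} and Section 4 of \cite{SvdG}, the sets $S=\{1,\dots,s\}$ are allowed, with
$$\Omega^{S^c*}(z)^2=\max_{l>s}\frac1{\lambda^2(l-s)}\sum_{j=s+1}^lz_j^2 .$$
Let $S_0\subseteq\{1,\dots,s_0\}$ and assume standard Gaussian nulls. By Corollary \ref{support}, no selected index exceeds the last maximizer of the random walk $l\mapsto\sum_{j=s_0+1}^l(g_j^2-\lambda^2)$ on $\{s_0,\dots,p\}$. Let $\lambda>1$ and $\theta=(1-\lambda^{-2})/2$. Then $\E e^{\theta(g_j^2-\lambda^2)}=(\lambda^2e^{1-\lambda^2})^{1/2}<1$, and the maximal inequality for the exponential martingale gives, for all $k\geq 1$,
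$$\Prob\big(\bh_j\ne0\text{ for some }j\ge s_0+k\big)\le\big(\lambda^2e^{1-\lambda^2}\big)^{k/2}.$$
This bound does not depend on $n$, $p$ or the response.

\section{Comparison between srSLOPE and the Benjamini-Hochberg procedure}

With independent $p$-values the Benjamini-Hochberg procedure has $\FDR\le q$. In Theorem \ref{main} the $U_j$ are independent of one another, but they need not be independent of the scores of the relevant variables. A null variable that enters the model can push relevant variables out. We show that the logarithm in Theorem \ref{slope}(b) is the exact cost of this effect.

\begin{proposition}\label{lower}
Let $\overline{\FDR}(q)$ be the supremum of the false discovery rate of the square root SLOPE with weights \eqref{bhw}, taken over all $n$, all $p$ and all data satisfying Assumption I with standard Gaussian nulls. Then
$$\lim_{q\to0}\frac{\overline{\FDR}(q)}{q\log(1/q)}=1 .$$
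\end{proposition}

\begin{proof}
The upper bound is Theorem \ref{slope}(b). For the lower bound recall that $J_\lambda^*(z)\le1$ if and only if $\sum_{r\le k}|z|_{(r)}\le\sum_{r\le k}\lambda_r$ for all $k$.

Fix $m\ge2$ with $(m+2)q<1$, and put $b=m^3+1$ and $\Delta=\lambda_1-\lambda_{m+1}$. We have $2\phi(\lambda_1)\Delta\le mq/p$ and $q/p\le2\phi(\lambda_1)/\lambda_1$, so $\Delta\le m/\lambda_1\to0$ as $p\to\infty$. Take $p$ so large that $2\Delta b^{m-1}\le\lambda_m$. Let $n=2$, $S_0=\{1,\dots,m\}$ and
$$Y=(1,0)^\top,\qquad X_i=(\lambda_i,-Ab^i)^\top\ \ (i\in S_0),\qquad X_j=(\xi_j,\xi_j')^\top\ \ (j\in T),$$
where $A$ will tend to infinity. The dual problem maximizes $u_1$ over the points of $\K(X)$ in the unit disc.

For $j\in T$ and $2\le r\le m$ let $\mathcal E_{j,r}$ be the event that
\begin{enumerate}
\item[(i)] $\lambda_r+\Delta/(b-1)<|\xi_j|<\lambda_{r-1}$, and
\item[(ii)] for all $l$, the $l$th largest of the $|\xi_{j'}|$, $j'\in T\setminus\{j\}$, is less than $\lambda_{m+1+l}$.
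\end{enumerate}
These events are disjoint. We claim that on $\mathcal E_{j,r}$ we have $\FDP\ge1/r$ for all large $A$.

First, every $\beta$ supported on $S_0$ has objective at least $1-\sum_{i\le m}\lambda_i\beta_i+J_\lambda(\beta)\ge1$. But $(1,0)^\top\notin\K(X)$ because $|\xi_j|>\lambda_r$, so the optimal value is less than $1$. Hence $V\ge1$.

Next let $w_0=2\Delta/b$ and $u_A=(\sqrt{1-w_0^2/A^2},\,w_0/A)^\top$. As $A\to\infty$, the entries of $X^\top u_A$ converge to $\lambda_i-2\Delta b^{i-1}\in[0,\lambda_{m+1})$ on $S_0$ and to the $\xi_{j'}$ on $T$. By (i) and (ii) the absolute values of these limits can be matched to distinct weights that are strictly larger. So $u_A\in\K(X)$ for large $A$. Then $\uh_1\ge\sqrt{1-w_0^2/A^2}$, and $w=A\uh_2$ satisfies $|w|\le w_0$. Consequently
$$Z_i=\lambda_i-b^iw+o(1)\ \ (i\in S_0),\qquad Z_{j'}=\xi_{j'}+o(1)\ \ (j'\in T).$$
The constraint $Z_1+\dots+Z_{r-1}+|Z_j|\le\lambda_1+\dots+\lambda_r$ gives $w\sum_{i=1}^{r-1}b^i\ge|\xi_j|-\lambda_r+o(1)$. For $r\le i\le m$ it follows that
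$$b^iw\ge(b-1)(|\xi_j|-\lambda_r)+o(1).$$
Together with (i) and $w\le w_0$, this shows $|Z_i|<\lambda_{m+1}$ for large $A$. By (ii) and Lemma \ref{self} we also have $R\le m+1$ for large $A$. Applying Lemma \ref{self} again, none of the variables $r,\dots,m$ is selected. So there are at most $r-1$ true discoveries, which proves the claim.

It remains to bound the probabilities. Since $\bar\Phi/\phi$ is decreasing, $\phi(\lambda_r)\le r\phi(\lambda_1)$. Thus (i) has probability at least
$$\frac qp-\frac{2\phi(\lambda_r)\Delta}{b-1}\ge\frac qp\Big(1-\frac1m\Big).$$
The event (ii) is independent of (i). Since $m+1+l\le(m+2)l$, Simes' inequality shows that it has probability at least $1-(m+2)q$. Let $A\to\infty$, using Fatou's lemma, and then let $p\to\infty$. We obtain
$$\overline{\FDR}(q)\ge q\Big(1-\frac1m\Big)\big(1-(m+2)q\big)\sum_{r=2}^m\frac1r .$$
The choice $m=\lfloor1/(q\log(1/q))\rfloor$ completes the proof.
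\end{proof}

\section{Discussion}

Square root regularization was introduced so that the penalty level would not depend on the noise variance. Theorem \ref{main} shows that it is pivotal in a much stronger sense. The scores of the null variables are jointly bounded by independent variables whose law does not involve the response, the relevant variables or the norm. For the square root SLOPE this gives the finite-sample error control for which the sorted $\ell_1$-norm was designed, without orthogonality and without a regression model. Weak decomposability, used in \cite{SvdG} to bound the prediction error, also bounds the support.

The results have three limitations. The null columns must be conditionally independent, or be made so as in \eqref{corr}. The norm must be fixed in advance, so tuning by cross-validation is not covered. And by Proposition \ref{lower}, the unmodified weights \eqref{bhw} do not give $\FDR\le q$ under Assumption I alone. The example there uses strongly correlated relevant columns. We have not determined whether these weights give $\FDR\le q$ for every $n$ and $p$ in the linear model with an i.i.d.\ Gaussian design.

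\end{document}
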